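# Lower Bounds of Deep Learning by Decision Trees and Design Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many hidden layers ReLU networks need in order to realize decision trees of a given height with the fewest units. In fixed dimension, a tree of height $\log_2L$ with linear decision functions can be approximated with arbitrary precision by four hidden layers of $O(\sqrt L)$ units, which is the order forced by parameter counting. Our main result is that three hidden layers cannot reach this order, even with unrestricted weights. In each even dimension $n\ge6$, we construct a two-category tree whose least number of units with three hidden layers is $L^{(3n-2)/(5n-2)}$, up to a factor $O(\log L)$. The exponent is $4/7$ in dimension six and tends to $3/5$. The proof measures the interference among first-layer hyperplanes by the rank of a block design matrix.

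## 1 Introduction

Decision trees offer a direct way of interpreting neural networks. Huang [1] converted a tree of height $h$ into a ReLU network with one layer per level and $O(L)$ units, where $L=2^h$. He explained the advantage of depth by *mutual interference*: a first-layer hyperplane introduced for one region also acts on the others, whereas a later unit can be confined to one region. No lower bound was derived from this explanation. We ask how far the conversion can be improved, and at what depth interference stops costing units.

Related results are mainly of three kinds. The first is constructive. Two hidden layers with $O(L)$ units suffice for a tree [2, 3], and $O(\sqrt L)$ units can store a table of $L$ numbers [4, 5].

The second kind gives lower bounds that apply to trees. Kumar [6] treats one hidden layer of bounded norm. For three hidden layers, counting oscillations [7] gives the order $L^{1/3}$, and counting parameters gives $L^{1/2}$.

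The third kind separates adjacent depths for other target functions by finding a region on which the first layer is affine [8, 9, 10]. In growing dimension the gaps can be exponential [10]. For trees, however, looking for one such ball stops near $\sqrt L$. By the $\varepsilon$-net theorem [11], some $O(\sqrt L\log L)$ hyperplanes meet every ball crossed by more than $\sqrt L$ of the splits.

We first record that four hidden layers attain $\sqrt L$ (Section 2). We then prove a basic property of interference (Section 3), construct a tree exploiting it (Section 4), and show that its size $N_3$ with three hidden layers satisfies
$$
c\,L^{\alpha_n}/\log L\le N_3\le C\,L^{\alpha_n},\qquad \alpha_n=\frac{3n-2}{5n-2}
$$
(Section 5). To our knowledge, this is the first lower bound for trees beyond parameter counting at three hidden layers. Finite data sets and other architectures are treated last (Section 6).

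## 2 Preliminaries

**Note 1.** Write $\sigma(t)=\max(t,0)$. Networks are fully connected, with ReLU hidden units, arbitrary real weights and an affine output. The *size* is the number of hidden units.

**Note 2.** Each inner node of a tree tests the sign of a nonconstant affine function, and each leaf has a real label. The input ranges over a bounded open box $\Omega\subset\mathbb R^n$.

**Note 3.** $N_D(f)$ is the least $N$ such that a sequence of networks with $D$ hidden layers and size at most $N$ converges to $f$ in measure on $\Omega$. As in [1, Lemma 4], precision is gained by changing only the weights. Our constructions are uniformly bounded and converge almost everywhere, so all bounds also hold for mean-square convergence.

**Note 4.** Implied constants depend only on $n$, logarithms have base 2, and $[M]=\{1,\dots,M\}$.

### 2.1 Corners and one hidden layer

A *ridge function* is a measurable function of one affine function. The following lemma uses the classical fact that difference operators annihilate sums of ridge functions.

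**Lemma 1.** *Let $\lambda,\mu$ be affine functions with independent linear parts, both vanishing at the center of a ball. On this ball, the indicator $f$ of $\{\lambda>0,\mu>0\}$ is not a limit in measure of sums of $N$ ridge functions, for any fixed $N$.*

*Proof.* Suppose it is. Take the center as the origin and $\lambda,\mu$ as the first two coordinates. Each of the $N$ terms is constant along a unit vector of the $(\lambda,\mu)$-plane. On a subsequence, these vectors converge to $v_1,\dots,v_N$. Choose $\omega=\lambda+c\mu$ with $c>0$ and all $\omega(v_i)\ne0$, and change signs so that $\omega(v_i)>0$.

The iterated difference along the $N$ vectors annihilates each sum. For small $t>0$, passing to the limit gives
$$
\sum_{I\subset[N]}(-1)^{|I|}f\Big(y-t\sum_{i\in I}v_i\Big)=0
$$
for almost every $y$ near the origin. But if $\lambda(y),\mu(y)>0$ and $\omega(y)<t\min_i\omega(v_i)$, only $I=\emptyset$ contributes, and the sum is 1. ∎

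### 2.2 Transmitting many regions through one layer

The next theorem is our benchmark. It combines the region transmitting of [1] with the table lookup of [4, 5].

**Theorem 1.** *Every tree $f$ of height at most $h$ has $N_4(f)=O(2^{h/2})$. Some tree of height $h$ has $N_D(f)=\Omega(2^{h/2})$ for all $D$.*

*Proof.* We may assume that the tree is complete, its labels are positive, and the coordinates $y_1,\dots,y_n$ are positive on $\Omega$. Put $y_0=1$. Fix a point off the splitting hyperplanes and let $K$ be large.

Layer 1 computes the coordinates and $\sigma(\pm g)$ for each decision function $g$ in the top $\lfloor h/2\rfloor$ levels. For each region $C$ cut out by these levels, let $v_C$ be the sum of those units that measure violations along the path to $C$. It is zero in $C$ and positive outside. Layer 2 computes $\sigma(y_e-Kv_C)=y_e\mathbf 1_C$ for $0\le e\le n$.

The subtrees below these regions have the same shape. At each position of this shape, the decision function or label of the subtree containing $y$ is therefore a linear combination of layer 2. Layer 3 computes $\sigma(\pm g)$ for each inner position and the label $c_l$ for each leaf position $l$. Layer 4 computes $\sigma(c_l-Kv_l)$, where $v_l$ sums the violations along the path to $l$. These outputs add up to $f(y)$, and every layer has $O(2^{h/2})$ units.

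For the lower bound, fix a tree with $L=2^h$ nonempty open leaf regions and vary its labels $c\in\mathbb R^L$. Let $Y$ consist of one point from each region. There are finitely many architectures with fewer than $L$ parameters. Their value vectors on $Y$ form a semialgebraic set of dimension less than $L$, whose closure $S_Y$ is null. If they approximate the tree with labels $c$, then $c\in S_Y$ for almost every $Y$. By Fubini's theorem, such $c$ form a null set. Finally, size $N$ allows only $O(N^2)$ parameters. ∎

## 3 Basic properties of interference

This section is linear algebra. Later, a site will be a point of the input space, and a block will collect first-layer units passing through a common set of sites.

**Notation.** There are finitely many *sites* $p$ and *surfaces* $\gamma$. Each surface contains some sites, and two distinct surfaces share at most $\tau\ge1$ sites. Let $H=\bigoplus_\gamma H_\gamma$ be a finite-dimensional real space with *blocks* $H_\gamma$, and put $H(p)=\bigoplus_{\gamma\ni p}H_\gamma$. A subspace is *split* if it has the form $\bigoplus_\gamma W_\gamma$ with $W_\gamma\subset H_\gamma$.

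### 3.1 The evenly spread case

**Lemma 2.** *Let $b=\dim H$ and $\Delta>0$. Suppose that subspaces $V_p\subset H(p)$ satisfy*
$$
\sum_p\dim(V_p\cap W)\le\Delta\dim W
$$
*for every split $W$, with equality for $W=H$. Then $\sum_pV_p$ has codimension at most $\tau b/\Delta$.*

*Proof.* Make the blocks orthogonal, and let $B_p$ be a basis matrix of $V_p$. For block-diagonal positive definite $G$ of determinant 1, put
$$
\Psi(G)=\sum_p\ln\det(B_p^TGB_p).
$$

We first show that $\Psi$ is bounded below. Call a family of sets $J_p\subset[b]$ *admissible* if $|J_p|=\dim V_p$ and $\sum_p|J_p\cap[l]|\le\Delta l$ for all $l$. Equality then holds for $l=b$.

Consider an ordered orthonormal basis of $H$ in which each vector lies in a block. Its first $l$ vectors span a split subspace $W_l$. The sets $J_p=\{l:V_p\cap W_l\ne V_p\cap W_{l-1}\}$ are admissible, and in this basis the minor of $B_p$ on the rows $J_p$ is nonzero. Thus the maximum, over admissible families, of the product of the squared minors is positive. It depends continuously on the basis, and such bases form a compact set, so it is at least some $c_0>0$.

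Take such a basis of eigenvectors of $G$, with eigenvalues $g_1\le\dots\le g_b$. For an admissible family, summation by parts gives
$$
\sum_p\sum_{l\in J_p}\ln g_l\ge\Delta\sum_l\ln g_l=0.
$$
The Cauchy–Binet formula now yields $\Psi(G)\ge\ln c_0$.

For $0<\delta<1$, choose $G$ with $\Psi(G)\le\inf\Psi+\delta$. Replace each $V_p$ by $G^{1/2}V_p$, which affects neither the hypotheses nor the conclusion, and take the $B_p$ orthonormal. The identity now minimizes $\Psi$ to within $\delta$, and $\Psi(I)=0$.

Let $\Pi_p=B_pB_p^T$ and $S=\sum_p\Pi_p$, and let $Y$ be the block-diagonal part of $S-\Delta I$. Then $\operatorname{tr}Y=0$. Using $\ln\det X\le\operatorname{tr}(X-I)$ and the Frobenius norm, we get for $0<t<1$
$$
-\delta\le\Psi(e^{-tY})\le\operatorname{tr}\big(S(e^{-tY}-I)\big)\le-t\|Y\|^2+C_0t^2,
$$
where $C_0$ depends only on $b$ and $\Delta$. Taking $t=\sqrt\delta$ shows that $\|Y\|\to0$ as $\delta\to0$.

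At most $\tau$ sites contribute to each off-diagonal block of $S$. By Cauchy–Schwarz,
$$
\sum_{\gamma\ne\gamma'}\|S_{\gamma\gamma'}\|^2\le\tau\sum_p\|\Pi_p\|^2=\tau\Delta b.
$$
Hence $\Delta^2\dim\ker S\le\|S-\Delta I\|^2\le\tau\Delta b+\|Y\|^2$. The required codimension is $\dim\ker S$, so letting $\delta\to0$ completes the proof. ∎

**Remark.** Lemma 2 is a variant, for blocks of unequal sizes, of the rank bound of Dvir, Garg, Oliveira and Solymosi [12], which extends [13]. The scaling method and the compactness argument follow Forster [14] and Bennett, Carbery, Christ and Tao [15].

### 3.2 The general case

We need a bound for vectors that arrive in batches, with no assumption on how they are spread.

**Theorem 2.** *Let $d\ge\tau$. Let $X_1,\dots,X_T$ be sets of at most $d$ sites, each meeting every surface in at most $\tau$ sites. For $p\in X_t$ let $w_{t,p}\in H(p)$, and let $F_t$ be the span of the vectors of the first $t$ batches. If $w_{t,p}\notin F_{t-1}$ for all $t$ and $p\in X_t$, then*
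$$
\sum_t|X_t|\le4\sqrt{\tau d}\,\dim H.
$$

*Proof.* Put $b=\dim H$ and $\Delta=\lceil\sqrt{\tau d}\rceil$. Insert the vectors one at a time, in order of $t$. Let $V_p$ be the span of those inserted so far at $p$, and write $\Lambda(W)=\sum_p\dim(V_p\cap W)$. Each insertion raises $\Lambda(H)$ by one and any $\Lambda(W)$ by at most one.

We maintain a split subspace $W$, initially zero, such that
$$
\Lambda(W')-\Lambda(W)<\Delta\dim(W'/W)\quad\text{for all split }W'\supsetneq W. \tag{1}
$$
After an insertion, (1) still holds with $\le$. If equality occurs, replace $W$ by a maximal $W'$ attaining it. Maximality restores (1).

At such an enlargement, Lemma 2 applies in $W'/W$ to the images of the spaces $V_p\cap W'$. So an enlargement during batch $t$ satisfies
$$
\dim(W'+F_t)-\dim(W+F_t)\le\frac{\tau}{\Delta}\dim(W'/W). \tag{2}
$$
Let $W_t$ be the value of $W$ after batch $t$. We count three types of vectors.

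First consider insertions that do not raise $\Lambda(W)$. Each raises $\Lambda(H)-\Lambda(W)$ by one, and other insertions leave it unchanged. An enlargement lowers it by $\Delta\dim(W'/W)$, and its final value is at most $\Delta\dim(H/W)$. There are therefore at most $\Delta b$ vectors of this type.

Next consider vectors $w_{t,p}$ for which $p$ lies on a surface whose block of $W$ changes during batch $t$. There are at most $\tau\dim(W_t/W_{t-1})$ in this batch, and at most $\tau b$ altogether.

Any remaining vector $w_{t,p}$ raises $\dim(V_p\cap W)$. Thus $W_t\cap H(p)$ contains a vector $v$ equal to $w_{t,p}$ plus a combination of earlier vectors at $p$. We have $v\in F_t\setminus F_{t-1}$. The blocks through $p$ do not change during the batch, so $v\in W_{t-1}$. Call such a batch *exceptional*.

Follow the nonnegative quantity
$$
\dim(W_t+F_t)-\dim F_t=\dim W_t-\dim(W_t\cap F_t),
$$
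which starts at zero. Replacing $F_{t-1}$ by $F_t$ does not increase it, and decreases it in an exceptional batch. Then replacing $W_{t-1}$ by $W_t$ increases it by at most $(\tau/\Delta)\dim(W_t/W_{t-1})$, by (2). So at most $\tau b/\Delta$ batches are exceptional.

The total count is at most $(\Delta+\tau+d\tau/\Delta)b\le4\sqrt{\tau d}\,b$. ∎

**Remark.** Counting dimensions gives only $d\dim H$. The gain over parameter counting comes from the factor $\sqrt{d/\tau}$ saved here.

## 4 A decision tree with mutual interference

Begin with an example in dimension six. The tree first selects one of many directions in a plane. It then selects a strip in that direction, and places a staircase in the strip. The center lines of strips of all directions cross at the points of a grid. The four extra coordinates keep these regions disjoint, while every corner of a staircase comes arbitrarily close to every grid point on its line.

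In general, let $n=2\nu+2$ with $\nu\ge2$, and let $A$ be a large integer. List as $\theta_1,\dots,\theta_r$ the integer vectors in $(A,2A]^\nu$ whose entries have greatest common divisor 1. No two are parallel. Put
$$
M=A^{2\nu+1},\qquad m=AM,\qquad d=(2M)^{\nu-1}/A,\qquad\tau=4M^{\nu-2}.
$$
The sites are the points of $[M]^\nu$.

**Lemma 3.** *(a) $A^\nu/2\le r\le A^\nu$. (b) A hyperplane $\theta_j\cdot x=\beta$ contains at most $d$ sites. (c) Two coprime polynomials of degree at most 2 vanish together at no more than $\tau$ sites.*

*Proof.* (a) The number of excluded vectors is at most the sum of $(A/\pi+1)^\nu$ over primes $\pi\le2A$. This is below $A^\nu/2$ for large $A$, since $\sum_\pi\pi^{-2}<1/2$.

(b) The first $\nu-1$ coordinates determine the last and satisfy a congruence modulo $\theta_{j,\nu}$. By the divisor condition, a fraction $1/\theta_{j,\nu}$ of the residue vectors satisfy it. Enclose $[M]^{\nu-1}$ in a grid whose side is a multiple of $\theta_{j,\nu}$ and at most $2M$.

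(c) An irreducible complex variety of dimension $e$ and degree $D$ contains at most $DM^e$ sites. This follows by induction on $e$: slice it at the $M$ values of a nonconstant coordinate and use Bézout's inequality. The common zeros of the two polynomials have components of dimension $\nu-2$ and total degree at most 4. ∎

Use coordinates $y=(x,u,z)$ on
$$
\Omega=(0,M+1)^\nu\times(0,M^2+1)^\nu\times(0,1)^2.
$$
For $a=(j,\beta)\in[r]\times[2\nu m]$, define
$$
\lambda_a=\theta_j\cdot x-\beta,\qquad\mu_a=\theta_j\cdot u-\beta x_1,\qquad\kappa_j=\theta_{j,2}(z_2-jz_1).
$$
Their linear parts are independent. The *cells*
$$
C_a=\{|z_2-jz_1|<z_1/2,\ |\lambda_a|<1/2\}
$$
are disjoint. Number the pairs $(a,l)$, $l\in[m+1]$, lexicographically by $\rho=1,2,\dots$, and set
$$
Z=3rM^\nu,\qquad e_\rho=Z^{2\rho+2},\qquad s_{a,l}=2^{e_\rho}.
$$
Let $f_A$ be the indicator of the union, over all $a$ and $l\in[m]$, of the disjoint sets
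$$
C_a\cap\{s_{a,l}\kappa_j<\lambda_a<s_{a,l+1}\kappa_j,\ \ \mu_a>-s_{a,l}^2\kappa_j\}. \tag{3}
$$

The *corners* of cell $a$ are the $m$ flats
$$
R_{a,l}=\{\lambda_a=s\kappa_j,\ \mu_a=-s^2\kappa_j\},\qquad s=s_{a,l},\quad l\in[m].
$$
Near a point of $R_{a,l}\cap C_a\cap\Omega$ with $\kappa_j>0$, the preceding set in (3) is absent, because the slopes increase. There we have
$$
f_A=\mathbf 1\{\lambda_a-s\kappa_j>0,\ \mu_a+s^2\kappa_j>0\}. \tag{4}
$$
An affine function vanishing on $R_{a,l}$ has the form
$$
c_1\lambda_a+c_2\mu_a+c_3\kappa_j,\qquad c_1s-c_2s^2+c_3=0. \tag{5}
$$
In particular, a nonzero affine function vanishes on at most two corners of one cell.

**Lemma 4.** *Off finitely many hyperplanes, $f_A$ is computed by a tree of height $\log(rm^2)+O(1)$. Moreover, $N_3(f_A)=O(rm)$.*

*Proof.* Binary searches on $z_2/z_1$ and then on $\theta_j\cdot x$ find the cell. The tree then tests $\kappa_j>0$, finds $l$ by binary search on $\lambda_a/\kappa_j$, and tests the last inequality of (3). Every comparison is an affine sign test.

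For the network, treat each $j$ separately, with $y_0=1$ and $K$ large. Layer 1 provides
$$
\sigma(y_e+Kg)-\sigma(Kg)=y_e\mathbf 1\{g>0\}
$$
for $0\le e\le n$ and $g=\lambda_{(j,\beta)}\pm1/2$. Linear combinations of these give any function that is affine on each strip $|\lambda_{(j,\beta)}|<1/2$ and zero outside the strips.

For fixed $l$, the union over $\beta$ of the sets (3) is described by five inequalities $g_i>0$ with such functions. Its indicator is $\sigma\big(1-\sum_{i=1}^5\sigma(1-Kg_i)\big)$. Each $j$ thus costs $O(m)$ units. ∎

## 5 Approximations with three hidden layers

Suppose that networks with fixed hidden widths $k,k',k''$, indexed by $q\to\infty$, converge in measure to $f_A$. Assume that
$$
k\le rm/2^{\nu+1}. \tag{6}
$$
We shall prove that $k'=\Omega(rm/\log A)$.

### 5.1 What the second layer must do

Let $\ell_i^{(q)}$ be the first-layer preactivations, with any identically zero one replaced by $-1$. Fix a norm on affine functions. On a subsequence, $\ell_i^{(q)}/\|\ell_i^{(q)}\|$ converges to a nonzero affine function $\ell_i$.

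Record first-layer signs by $\chi\in\{\pm1\}^{k+1}$, with an extra coordinate $\chi_0=1$. Where the signs are $\chi$, the preactivation of a second-layer unit is the affine function
$$
g^{(q)}_\chi=c_0^{(q)}\chi_0+\sum_{i=1}^kc_i^{(q)}\,\frac{\chi_0+\chi_i}{2}\,\ell_i^{(q)}. \tag{7}
$$
This expression is linear in $\chi$. Pass to a subsequence on which, for each unit and each $\chi$, it is either always zero or has a normalized limit. The unit *carries* a corner at $\chi$ if it has such a limit and the limit vanishes on the corner.

**Notation.** Put $\hat x=(x,x_1x,0)$ and $P_i(x)=\ell_i(\hat x)$, a polynomial of degree at most 2. It is identically zero exactly when $\ell_i$ is a linear function of $z$ alone. The *surfaces* are the real irreducible factors of the nonzero $P_i$, up to scalars. Each contains the sites at which it vanishes. There are at most $2k$ surfaces, and any two share at most $\tau$ sites.

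A cell $a$ is *good* if $\lambda_a$ is not a surface. A *probe* is a pair $(p,j)\in[M]^\nu\times[r]$. Its cell is $(j,\theta_j\cdot p)$, and it is good if its cell is. By Lemma 3(b) and (6), at most $2kd\le rM^\nu/2$ probes are not good. So at least $rM^\nu/2$ are good.

**Lemma 5.** *The good probes have sign vectors $\chi(p,j)$ with the following properties.*

*(a) If $P_i(p)\ne0$, then $\chi_i(p,j)$ is the sign of $P_i(p)$.*

*(b) If $P_i\equiv0$, then $\chi_i(p,j)$ depends only on $j$.*

*(c) Every corner of the probe's cell is carried at $\chi(p,j)$ by some second-layer unit.*

*Proof.* Let $a$ be the cell. The flat $E_a=\{\lambda_a=\mu_a=\kappa_j=0\}$ contains $\hat p$ and lies in every corner of $a$. Choose $y_a\in E_a$ with $z_1>0$ such that $\ell_i(y_a)=0$ only if $\ell_i$ vanishes on $E_a$. In that case $\ell_i=c_1\lambda_a+c_2\mu_a+c_3\kappa_j$, so $P_i=(c_1+c_2x_1)\lambda_a$. Since $a$ is good, this forces $\ell_i=c_3\kappa_j$.

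We can therefore define $\chi_i(p,j)$ as the sign of the first nonzero number among
$$
\ell_i(\hat p),\qquad\ell_i(y_a),\qquad\partial\ell_i/\partial z_2.
$$
This gives (a). If $\ell_i=cz_1+c'z_2$, the sign is that of $c+jc'$, or of $c'$ when $c+jc'=0$. This gives (b).

For (c), fix a corner $R$ with slope $s$. Let $v$ have entries $s,-s^2,1$ in the coordinates $x_2,u_2,z_2$, and zeros elsewhere. It is parallel to $R$. For small $\varepsilon>0$, the point
$$
y=\hat p+\varepsilon(y_a-\hat p)+\varepsilon^2v
$$
lies in $R\cap C_a\cap\Omega$ and has $\kappa_j(y)>0$. Each $\ell_i(y)$ is nonzero with sign $\chi_i(p,j)$. So on a ball about $y$, both (4) and, for large $q$, (7) hold.

Suppose no unit carries $R$. Then this ball contains a point of $R$ at which none of the normalized limits of (7) vanishes. On a smaller ball about that point, all second-layer outputs are affine for large $q$. The networks are then sums of $k''+1$ ridge functions, contrary to Lemma 1. ∎

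Say that a unit *serves* a good probe if it carries a corner of the probe's cell at $\chi(p,j)$. By (5) and Lemma 5(c), **every good probe is served by at least $m/2$ units.**

### 5.2 What one unit can do

Call a sequence $X_1,\dots,X_T$ of sets of good probes *triangular* if two conditions hold. The probes of each $X_t$ have a common cell, and no sign vector from $X_t$ lies in the span of those from $X_1\cup\dots\cup X_{t-1}$.

**Lemma 6.** *A triangular sequence contains $O(M^\nu)$ probes.*

*Proof.* Write $\chi=(\chi',\chi'')$, where $\chi''$ consists of the coordinates $i\ge1$ with $P_i\equiv0$. By Lemma 5(b), the vectors $(0,\chi'')$ span a space $U$ of dimension at most $r$.

Let $F_t$ be the span of the sign vectors up to step $t$. If a sign vector from $X_t$ lies in $F_{t-1}+U$, then $U\cap F_t\ne U\cap F_{t-1}$. This happens at most $r$ times. Delete those sets, losing at most $rd$ probes. Now no remaining vector $\chi'$ lies in the span of those from earlier sets.

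A site occurs at most once in each set. At each site, delete the earliest remaining probe and subtract its $\chi'$ from the later ones at that site. This loses at most $M^\nu$ probes. Each difference is still outside the span of the differences from earlier sets. By Lemma 5(a), a difference at $p$ is supported on the indices $i$ with $P_i\not\equiv0$ and $P_i(p)=0$.

Give $H_\gamma$ one coordinate for each nonzero $P_i$ divisible by $\gamma$, so that $\dim H\le2k$. Lift a difference at $p$ to $H(p)$ by placing its $i$th entry in the block of one factor of $P_i$ vanishing at $p$. A single linear map recovers all differences from their lifts. Hence each lift lies outside the span of the lifts from earlier sets.

The cells are good, so Lemma 3(b) and (c) supply the other hypotheses of Theorem 2. The number of probes is therefore at most
$$
rd+M^\nu+8k\sqrt{\tau d}.
$$
Here $rd=O(M^\nu)$, and (6) gives $k\sqrt{\tau d}=O(A^{\nu+1/2}M^{\nu-1/2})=O(M^\nu)$. ∎

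**Lemma 7.** *The probes served by one unit can be partitioned into at most $3(1+\log Z)$ triangular sequences.*

*Proof.* For each served probe, choose one corner that the unit carries, with number $\rho$ and slope $s=2^{e_\rho}$. Let $\varphi_1(\chi),\varphi_2(\chi),\varphi_3(\chi)$ be the coefficients of $x_2,u_2,z_2$ in (7).

By (5), the corresponding coefficients of the normalized limit are $\theta_{j,2}(c_1,c_2,c_3)\ne0$, with $c_1s-c_2s^2+c_3=0$. Fix $q$ so large that every served probe satisfies
$$
|s\varphi_1-s^2\varphi_2+\varphi_3|<\tfrac12\max\big(|s\varphi_1|,|s^2\varphi_2|,|\varphi_3|\big).
$$
The $\varphi_i$ are now fixed linear functionals of $\chi$. The two largest terms in the maximum differ by a factor less than 4. So two of the numbers $\log|\varphi_i(\chi)|$ are finite, and their distance is within 2 of $e_\rho$ or $2e_\rho$. In particular, it lies in $[e_\rho/2,3e_\rho]$.

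Let $S\subset\mathbb R$ collect these two numbers from all served probes, so that $|S|\le Z$. Cut $S$ at all gaps longer than $e_\rho/(2Z)$, and call the parts *$\rho$-clusters*. They have diameter less than $e_\rho/2$, and they merge as $\rho$ increases. The two numbers of a probe with corner $\rho$ lie in different $\rho$-clusters. They lie in one $(\rho+1)$-cluster, because $e_{\rho+1}/(2Z)\ge3e_\rho$.

Let $J$ be the one of these two $\rho$-clusters with fewer elements, breaking ties arbitrarily. Let $i$ be the index of the probe's number in $J$. Give the probe the color $(i,\lfloor\log|J|\rfloor)$. There are at most $3(1+\log Z)$ colors.

Fix a color and group its probes by $(\rho,J)$. Each group has a common cell. Distinct groups have disjoint clusters. This is clear for equal $\rho$. If $\rho<\rho'$ and $J$ meets $J'$, then $J'$ contains both $J$ and the cluster paired with it. Thus $|J'|\ge2|J|$, which is impossible within one color.

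Order the groups by the positions of their clusters on the line. Different clusters are more than $e_1/(2Z)\ge Z^2$ apart. Hence
$$
|\varphi_i(\chi)|>2^{Z^2}|\varphi_i(\tilde\chi)| \tag{8}
$$
whenever $\tilde\chi$ belongs to an earlier group than $\chi$.

Suppose $\chi$ were in the span of earlier sign vectors. By Cramer's rule, it would be a combination of at most $k+1$ of them, with coefficients of absolute value at most $(k+1)!$. This contradicts (8), since $k+2\le Z$ and so $(k+2)!\le2^{Z^2}$. Each color therefore gives a triangular sequence. ∎

**Remark.** Charging the smaller cluster is the familiar device that bounds the edges of a subgraph of the hypercube, a bound also used for two-query codes [16]. Here it lets us handle weights of arbitrary size.

**Theorem 3.** *Let $n\ge6$ be even and $\alpha_n=(3n-2)/(5n-2)$. For every sufficiently large $L=2^h$, there is a tree $f$ of height at most $h$ on a box in $\mathbb R^n$, with labels 0 and 1, such that*
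$$
c\,\frac{L^{\alpha_n}}{\log L}\le N_3(f)\le C\,L^{\alpha_n},\qquad N_4(f)\le C\sqrt L.
$$
*The constants $c,C>0$ depend only on $n$.*

*Proof.* By Lemma 4, $f_A$ has a tree of height $\log A^{5\nu+4}+O(1)$. Choose $A$ so that this height is at most $h$ and $L=\Theta(A^{5\nu+4})$. Then $rm=\Theta(A^{3\nu+2})=\Theta(L^{\alpha_n})$. The upper bounds follow from Lemma 4 and Theorem 1.

An approximating sequence of bounded size has a subsequence with fixed widths. If (6) fails, the first layer already gives the lower bound. Otherwise, Lemmas 6 and 7 show that each second-layer unit serves $O(M^\nu\log A)$ probes. Counting the pairs of a good probe and a unit serving it gives
$$
\frac{rM^\nu}{2}\cdot\frac m2\le k'\cdot O(M^\nu\log A).
$$
Thus $k'=\Omega(rm/\log A)$. ∎

**Remark.** For odd $n\ge7$, the theorem holds with $\alpha_{n-1}$. Add an unused coordinate, and restrict an almost everywhere convergent subsequence to a typical slice. Consequently, for every $n\ge6$, four is exactly the least number of hidden layers with which all trees of height $h$ have size $O(2^{h/2})$.

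## 6 Generalizations

Let $f$ be the tree of Theorem 3. The first corollary concerns finite data, the setting of [1, Lemma 3].

**Corollary 1.** *There is a finite data set labeled by $f$ such that every network with three hidden layers that outputs its labels has size $\Omega(L^{\alpha_n}/\log L)$.*

*Proof.* Let $N=N_3(f)-1$, and suppose that size $N$ fits every finite set off the splitting hyperplanes. Choose such a set meeting every ball of radius $\delta$ in $\Omega$. A fitting network has at most $2^N$ convex affine pieces. Up to a null set, it differs from $f$ on at most $2^{N+1}L$ convex sets, none containing a data point. Their inradii are at most $\delta$, so their total volume tends to zero with $\delta$. This contradicts the definition of $N_3(f)$. ∎

**Corollary 2.** *The lower bound of Theorem 3 holds for the first two hidden layers alone. The third may have any fixed width and any measurable activation, including the sigmoid. Skip connections may also be allowed.*

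*Proof.* The third layer enters only through Lemma 1, which still applies with skip connections. A connection from the input to the second layer only replaces $c_0^{(q)}$ in (7) by an affine function. ∎

**Corollary 3.** *The same tree has $N_2(f)=\Theta(L)$.*

*Proof.* For the upper bound, apply the last two layers in the proof of Theorem 1 to the whole tree.

At least $rM^\nu/d=\Omega(rm)$ cells have a probe. Each of their $\Omega(rm^2)$ corners has a point where (4) holds. By Lemma 1, some normalized first-layer limit $\ell_i$ must vanish on that corner. Then $P_i=(c_1+c_2x_1)\lambda_a$ is nonzero and determines $a$. By (5), each unit accounts for at most two corners. ∎

## 7 Summary

We constructed one tree of height $\log L$ whose size is $\Theta(L)$ with two hidden layers, $L^{\alpha_n+o(1)}$ with three, and $O(\sqrt L)$ with four. The conversion of [1] can thus be reduced to four hidden layers and square-root size. For $n\ge6$, that size has optimal order and cannot be kept with fewer layers, because interference in the first layer still has a polynomial cost at three.

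The lower bound concerns arbitrary precision of the real-valued output, and the tree has very large integer coefficients. We prove nothing for a fixed error or a thresholded output. The worst case over all trees of height $\log L$ with three hidden layers lies between $L^{\alpha_n}/\log L$ and $L$, and its exact order remains open.

## References

1. C. Huang. Interpretations of deep learning by forests and Haar wavelets. arXiv:1906.06706, 2019.
2. I. K. Sethi. Entropy nets: from decision trees to neural networks. *Proc. IEEE* 78, 1990.
3. G. Biau, E. Scornet, J. Welbl. Neural random forests. arXiv:1604.07143, 2016.
4. G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. *IEEE Trans. Neural Networks* 14, 2003.
5. C. Yun, S. Sra, A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.
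6. A. Kumar. A gap between decision trees and neural networks. arXiv:2601.03919, 2026.
7. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
8. I. Safran, D. Reichman, P. Valiant. How many neurons does it take to approximate the maximum? *SODA*, 2024.
9. I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.
10. I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
11. D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.
12. Z. Dvir, A. Garg, R. Oliveira, J. Solymosi. Rank bounds for design matrices with block entries and geometric applications. *Discrete Analysis*, 2018.
13. B. Barak, Z. Dvir, A. Wigderson, A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*, 2011.
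14. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.
15. J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.* 17, 2008.
16. O. Goldreich, H. Karloff, L. Schulman, L. Trevisan. Lower bounds for linear locally decodable codes and private information retrieval. *Comput. Complexity* 15, 2006.
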